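\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tab}{\hspace*{.2in}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Recycling Randomness at Every Degree:\\
Interruptible Perfect Sampling of Independent Sets in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perfect sampler is interruptible if its running time is independent of its
output, so that a run can be abandoned without biasing the sample. The
randomness recycler of Fill and Huber is such a sampler for the hard core
model. It takes expected linear time on graphs of maximum degree $\Delta$ when
the fugacity satisfies $\lambda<4/(3\Delta-4)$. We extend this to
$\lambda\le(1-\delta)\lambda_c(\Delta)$, where $\lambda_c(\Delta)\sim e/\Delta$
is the threshold beyond which sampling is NP-hard. On a graph with $n$ vertices
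and $m$ edges our sampler uses at most $C(n+m)$ operations in expectation. The
constant $C$ depends only on $\delta$, so the degree may be arbitrarily large.
We show that every interruptible sampler needs $\Omega(n+m)$ operations,
although $O(n)$ are known to suffice without interruptibility. We also give an
interruptible sampler with expected time $O(n)$ on the random graph $G(n,c/n)$
for all $\lambda<c^c/(c-1)^{c+1}$, far above the threshold for its maximum
degree.
\end{abstract}

\section{Introduction}

A perfect sampler usually runs for a random length of time, and that time may
be correlated with the sample. A user who discards the slow runs then no longer
draws from the target distribution. This happens with coupling from the
past~\cite{PW}, and it led Fill~\cite{Fill} to ask for \emph{interruptible}
algorithms, whose running time and output are independent.

The randomness recycler (RR) of Fill and Huber~\cite{FH} is interruptible. It
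holds an exact sample on part of a graph and tries to enlarge that part by one
vertex at a time. For weighted independent sets on $n$ vertices it needs $O(n)$
attempts on average, each costing $O(\Delta)$ operations, provided that the
fugacity $\lambda$ is below $4/(3\Delta-4)$. Here $\Delta$ is the maximum
degree, and it need not be constant.

The limit of efficient sampling is now known to be the tree uniqueness
threshold $\lambda_c(\Delta)\sim e/\Delta$ \cite{Weitz,Sly,SS}. Very recently,
Davies and Tan~\cite{DT} and Liu, Wang, Yin and Zhou~\cite{LWYZ} gave perfect
samplers with linear expected time below this threshold, the second with a
constant that does not depend on $\Delta$. These algorithms draw the spins one
by one through recursions of random length, and they come with no guarantee of
interruptibility.

We show that all the guarantees of RR hold up to the threshold, uniformly in
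the degree. For $\lambda\le(1-\delta)\lambda_c(\Delta)$ our recycler makes at
most $2n$ attempts on average, and each costs $O_\delta(\Delta)$ operations in
the worst case. The total expected time is $O_\delta(n+m)$, where $m$ is the
number of edges, and we prove that no interruptible algorithm can be faster. On
irregular graphs we go beyond $\lambda_c(\Delta)$. In particular, we obtain
linear time on sparse random graphs up to the threshold set by the average
degree.

The main difficulty is large degree. To add a vertex with little chance of
rejection, one wants a good estimate of its occupation probability. Computing
an estimate deterministically means exploring a neighborhood whose size is a
large power of $\Delta$. Random estimates are cheap, but removing their error
by a procedure of unbounded length destroys interruptibility. We therefore use
estimates that are never computed. They exist only as the biases of coins that
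can be tossed in bounded time. We write the error of such an estimate as a
nonnegative combination of simple measures, each of which can be removed from
the law of the sample by one elementary move. An attempt makes just one of
these moves, chosen at random.

Section~\ref{sec:wis} states the main theorem, gives a step that suffices for
small degrees, and compares the theorem with other work. Section~\ref{sec:rr}
builds the step for large degrees and completes the proof.
Section~\ref{sec:app} treats irregular graphs and random graphs, and
Section~\ref{sec:conc} lists what remains open.

\section{Weighted Independent Sets}
\label{sec:wis}

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let
$\lambda>0$. Write $N(v)$ for the set of neighbors of $v$ and $N[v]$ for
$N(v)\cup\{v\}$. We abbreviate $U\cup\{v\}$ and $U\sm\{v\}$ to $U+v$ and $U-v$.
For $U\subseteq V$, define a measure on the independent sets $x$ of $G$ by
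\[
w_U(x)=\lambda^{|x|}\,\mathbf 1[x\subseteq U],
\]
and let $Z(U)$ be its total mass. Our target is the \emph{hard core
distribution} $\pi=w_V/Z(V)$. Put
\[
\Lambda(\tau)=\frac{\tau^\tau}{(\tau-1)^{\tau+1}}\quad(\tau>1),
\qquad \lambda_c(\Delta)=\Lambda(\Delta-1).
\]

The graph is given by adjacency arrays. A memory access, an arithmetic
operation or comparison of reals, and a uniform draw from $[0,1]$ each count as
one operation. We call an algorithm \emph{interruptible} if the number of
operations it performs is independent of its output.

\begin{thm}
\label{thm:main}
For every $\delta\in(0,1)$ there are a constant $C_\delta$ and an interruptible
algorithm with the following property. Given $\Delta\ge3$, a graph of maximum
degree at most $\Delta$, and $0<\lambda\le(1-\delta)\lambda_c(\Delta)$, it
returns an exact sample from $\pi$, and its expected number of operations is at
most $C_\delta(n+m)$.
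\end{thm}

The proof is completed in Section~\ref{sec:rr}. Since
$\lambda_c(\Delta)\le4/(\Delta-2)$, the hypothesis implies
\begin{equation}
\label{eq:small}
\lambda\le4,\qquad \lambda\Delta\le12,\qquad \lambda(\Delta+1)\le16.
\end{equation}

The outer loop is that of Fill and Huber. It keeps a set $H\subseteq V$ and an
independent set $x\subseteq H$. A \emph{step} at a vertex $v\notin H$ may
change $x$, and it ends by announcing a \emph{label} $W\subseteq H+v$. It
\emph{accepts} if $W=H+v$ and \emph{rejects} otherwise. The vertices of
$(H+v)\sm W$ are \emph{lost}. A label is stored as the list of lost vertices,
and different lists count as different labels.

A randomized procedure acts linearly on the law of its input, so we may apply
it to an unnormalized measure. We say that a step \emph{recycles} if, when it
is applied to $w_H$, the mass that ends with each label $W$ is a multiple
of~$w_W$.

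\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Outer Loop}\\[3pt]
{\bf Set} $H\leftarrow\emptyset$, $x\leftarrow\emptyset$\\
{\bf Stack} the vertices in order of degree, the smallest on top\\
{\bf While} the stack is not empty\\
\tab {\bf Pop} a vertex $v$\\
\tab {\bf Run} a step at $v$, obtaining a new $x$ and a label $W$\\
\tab {\bf Push} the lost vertices and {\bf set} $H\leftarrow W$\\
{\bf Output} $x$\\
\hline
\end{tabular}
\end{center}

The first lemma is the invariant of~\cite{FH} in our notation.

\begin{lem}
\label{lem:loop}
Suppose that every step recycles. Given the labels announced so far, $x$ has
law $w_H/Z(H)$. If the loop ends almost surely, then its output has law $\pi$
and is independent of the sequence of labels.
\end{lem}

\begin{proof}
The labels determine $H$ and the stack. By induction on the number of steps,
the probability of seeing a given sequence of labels and then holding $x$ is,
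as a function of $x$, a multiple of $w_H(x)$. At termination $H=V$.
\end{proof}

Each of our steps has a bound on its number of operations that holds for all
$x$ and all random choices, and that depends only on the input and the earlier
labels. We let the step idle until this bound is reached. The total number of
operations is then a function of the labels, so Lemma~\ref{lem:loop} gives
interruptibility. It remains to design recycling steps that are cheap and lose
few vertices.

Both of our steps are guided by Weitz's recursion~\cite{Weitz}. A \emph{pair}
$(U,u)$ consists of a set $U\subseteq V$ and a vertex $u\in U$. Let
$u_1,\dots,u_d$ be the neighbors of $u$ in $U$, in the order of the adjacency
array, and put
\[
U_0=U-u,\qquad U_i=U_{i-1}-u_i,\qquad\text{so that}\quad U_d=U\sm N[u].
\]
The pairs $(U_{i-1},u_i)$ are the \emph{children} of $(U,u)$. Let
$R(U,u)=\lambda Z(U_d)/Z(U_0)$. Then $Z(U)=(1+R(U,u))Z(U-u)$, and telescoping
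gives
\[
R(U,u)=\lambda\prod_{i=1}^d\frac1{1+R(U_{i-1},u_i)}.
\]
Define the truncated values by
\[
R_0(U,u)=0,\qquad R_k(U,u)=\lambda\prod_{i=1}^d\frac1{1+R_{k-1}(U_{i-1},u_i)}.
\]
All these numbers lie in $[0,\lambda]$. The recursion is decreasing in each
argument, so $R_k\le R$ for even $k$ and $R_k\ge R$ for odd $k$.

Let $\sigma_k(u)$ be the number of self-avoiding paths with $k$ edges that
start at $u$. The function $\Lambda$ decreases from $\infty$ to $0$, so there
is a unique $\tau>1$ with $\Lambda(\tau)=\lambda$. The next lemma is a form of
the decay estimate of Sinclair, Srivastava, \v Stefankovi\v c and
Yin~\cite{SSSY}. We prove it, with their potential and their exponents, because
we need explicit constants.

\begin{lem}
\label{lem:decay}
For every pair $(U,u)$ and every $k\ge0$,
\[
|R_k(U,u)-R(U,u)|\le2\lambda\sqrt{1+\lambda}\,
\bigl(\sigma_k(u)/\tau^k\bigr)^{1/2}.
\]
Under the hypothesis of Theorem~\ref{thm:main}, the right side is at most
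$6\lambda\theta^k$, where $\theta=(1-\delta)^{1/6}$.
\end{lem}

\begin{proof}
Write the map $F=\lambda\prod_i(1+y_i)^{-1}$ in the coordinate
$\varphi(y)=\operatorname{arsinh}\sqrt y$, for both its arguments and its
value. Its partial derivatives then have absolute values
\[
\gamma_i=\Bigl(\frac F{1+F}\Bigr)^{1/2}\Bigl(\frac{y_i}{1+y_i}\Bigr)^{1/2}.
\]
Let $y_*=1/(\tau-1)$ and $p=2y_*/\ln(1+y_*)>2$. Note that
$\lambda=y_*(1+y_*)^\tau$ and $y_*/(1+y_*)=1/\tau$. Consider the functions
\[
\frac{(y/(1+y))^{p/2}}{\ln(1+y)}\quad(y>0),\qquad
\Bigl(\frac F{1+F}\Bigr)^{p/2}\ln\frac\lambda F\quad(0<F<\lambda).
\]
Their derivatives have the signs of $p/2-y/\ln(1+y)$ and of
$(p/2)\ln(\lambda/F)-1-F$. Both expressions are decreasing and vanish at $y_*$.
So the maxima are $\tau^{-p/2}/\ln(1+y_*)$ and $\tau^{1-p/2}\ln(1+y_*)$. Since
$\sum_i\ln(1+y_i)=\ln(\lambda/F)$, it follows that
$\sum_i\gamma_i^p\le\tau^{1-p}$.

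Let $q=p/(p-1)<2$. By the mean value theorem and H\"older's inequality, errors
$\epsilon_i$ in the arguments cause an error $\epsilon$ in the value with
$|\epsilon|^q\le\tau^{-1}\sum_i|\epsilon_i|^q$. The descendants of $(U,u)$ at
depth $k$ correspond to distinct self-avoiding paths from $u$. Every error is
at most $\varphi(\lambda)\le\sqrt\lambda$, so
\[
|\varphi(R_k)-\varphi(R)|\le\sqrt\lambda\,\min\{1,\sigma_k(u)/\tau^k\}^{1/q}
\le\sqrt\lambda\,\bigl(\sigma_k(u)/\tau^k\bigr)^{1/2}.
\]
The first claim follows because $1/\varphi'\le2\sqrt{\lambda(1+\lambda)}$ on
$(0,\lambda]$.

For $z\ge2$ we have
$z\Lambda'(z)/\Lambda(z)=z\ln\frac z{z-1}-\frac{2z}{z-1}\ge-3$. Hence
$1-\delta\ge\Lambda(\tau)/\Lambda(\Delta-1)\ge((\Delta-1)/\tau)^3$. The second
claim now follows from $\sigma_k(u)\le\frac32(\Delta-1)^k$ and $\lambda\le4$.
\end{proof}

Our first step computes the numbers $R_k$ explicitly. A rejection inside any
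call ends the whole step.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Tree Step of Odd Depth $L$}\\[3pt]
{\bf Call} $\mathrm{Insert}_L(H+v,v)$, and {\bf accept} if it returns\\[5pt]
$\mathrm{Insert}_k(U,u)$, for odd $k$:\\
\tab {\bf With} probability $1/(1+R_k(U,u))$, {\bf return}\\
\tab {\bf For} $i=1,\dots,d$, {\bf call} $\mathrm{Delete}_{k-1}(U_{i-1},u_i)$\\
\tab {\bf Add} $u$ to $x$ and {\bf return}\\[5pt]
$\mathrm{Delete}_k(U,u)$, for even $k$:\\
\tab {\bf If} $u\notin x$, {\bf return}\\
\tab {\bf Remove} $u$ from $x$\\
\tab {\bf If} $k=0$, {\bf reject} with label $U\sm N[u]$\\
\tab {\bf For} $i=d,\dots,1$, {\bf call} $\mathrm{Insert}_{k-1}(U_{i-1},u_i)$\\
\tab {\bf Return}\\
\hline
\end{tabular}
\end{center}

For $L=1$ this is the basic step of~\cite{FH}.

\begin{lem}
\label{lem:tree}
The tree step recycles. If $x$ has law $w_H/Z(H)$, it rejects with probability
at most $R_L(H+v,v)-R(H+v,v)$. The lost vertices lie in the closed
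neighborhoods of the vertices of a single path with $L$ edges from $v$.
\end{lem}

\begin{proof}
We prove three statements together by induction on $k$.
\begin{itemize}
\item Applied to $w_U$, $\mathrm{Delete}_k(U,u)$ returns the mass
$(1+R_k(U,u))\,w_{U-u}$.
\item Applied to $w_{U-u}$, $\mathrm{Insert}_k(U,u)$ returns the mass
$w_U/(1+R_k(U,u))$.
\item In either case, the mass rejected at a given descendant $(U',u')$ of
depth $k$ is a multiple of $w_{U'\sm N[u']}$.
\end{itemize}
In $\mathrm{Delete}_k$, the sets that avoid $u$ contribute $w_{U-u}$. Removing
$u$ from the others gives $\lambda w_{U_d}$. For $k=0$ this mass is rejected.
For $k>0$ the calls turn it into
$\lambda\prod_i(1+R_{k-1}(U_{i-1},u_i))^{-1}w_{U_0}=R_k\,w_{U-u}$.

In $\mathrm{Insert}_k$, the mass $w_{U-u}/(1+R_k)$ returns at once. The calls
turn the rest into
\[
\frac{R_k}{1+R_k}\prod_i\bigl(1+R_{k-1}(U_{i-1},u_i)\bigr)\,w_{U_d}
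=\frac\lambda{1+R_k}\,w_{U_d}.
\]
Adding $u$ gives the part of $w_U/(1+R_k)$ carried by sets that contain $u$.
Each inner call receives a multiple of the measure it expects, so the third
statement is inherited.

Thus the step recycles, and it accepts with probability
$Z(H+v)/((1+R_L)Z(H))=(1+R)/(1+R_L)$. The last claim follows from the
definition of the children.
\end{proof}

For the proof of Theorem~\ref{thm:main}, fix an odd $L=L(\delta)$ with
\begin{equation}
\label{eq:L}
96(L+2)\theta^L\le1/6.
\end{equation}
By~\eqref{eq:small} and Lemmas~\ref{lem:decay} and~\ref{lem:tree}, a tree step
then loses at most $(L+1)(\Delta+1)\cdot6\lambda\theta^L\le1/6$ vertices on
average. It costs $\Delta^{O(L)}$ operations, however, so we can afford it only
when $\Delta$ is bounded in terms of $\delta$.

\subsection{Other approaches}

Below $\lambda_c(\Delta)$ the Glauber dynamics gives approximate samples after
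$O_\delta(n\log n)$ updates, whatever the degree~\cite{CE,CFYZ}. Above it there
is no polynomial time sampler unless $\mathrm{NP}=\mathrm{RP}$ \cite{Sly,SS}.

Exact methods close in spirit to RR include partial rejection
sampling~\cite{GJL} and the dynamic sampler of~\cite{FVY}, whose guarantees
stop a constant factor short of $\lambda_c(\Delta)$. The samplers of Feng, Guo
and Yin~\cite{FGY} and of Anand and Jerrum~\cite{AJ} reach the threshold in
linear time on bounded-degree graphs of subexponential growth. On general
graphs, Weitz's estimates followed by a rejection test in the manner
of~\cite{JVV} give an interruptible sampler with time
$n^{O_\delta(\log\Delta)}$. Feng and Yin~\cite{FY} gave a distributed sampler
that is likewise exact conditionally on success.

The fastest perfect sampler we know of is that of Liu, Wang, Yin and
Zhou~\cite[Theorem~1.3 and Remark~1.5]{LWYZ}. Under the hypothesis of
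Theorem~\ref{thm:main} it takes $O_\delta(n)$ expected operations, and so it
reads only a small part of a dense graph. An interruptible sampler cannot do
this.

\begin{thm}
\label{thm:lower}
Let $\lambda>0$, and suppose that an interruptible algorithm samples exactly
from $\pi$ on all graphs of maximum degree at most $\Delta$. On every such
graph that is bipartite, it almost surely performs at least $m-\Delta$
operations.
\end{thm}

\begin{proof}
Let $A$ be one side of the bipartition. Suppose that with positive probability
the algorithm stops after fewer than $m-\Delta$ operations. Since $\pi(A)>0$,
independence implies that with positive probability it does so and outputs $A$.
Hence there is a fixed set of more than $\Delta$ edges such that, with positive
probability, the algorithm outputs $A$ and reads none of their array entries.

These edges do not form a star, and the graph has no triangle. So two of them
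are disjoint, say $ab$ and $a'b'$ with $a,a'\in A$. Replace them by $aa'$ and
$bb'$ in the same four array positions. The new graph is simple and has the
same degrees. The algorithm still outputs $A$ with positive probability, but
$A$ is no longer independent. This is a contradiction.
\end{proof}

Writing down the larger side takes $\Omega(n)$ operations, and by independence
this lower bound holds for every run. So the order $n+m$ in
Theorem~\ref{thm:main} is optimal.

\section{The Randomness Recycler for Large Degrees}
\label{sec:rr}

Throughout this section we assume the hypothesis of Theorem~\ref{thm:main}. Fix
$H$ and $v\notin H$, and let $D\le\Delta$ bound the degrees in $G$ of the
vertices of $H+v$. Let $b\ge24$ be an integer, to be chosen in terms of
$\delta$, and assume $\Delta\ge b$. Put
\[
s=\lceil\Delta/b\rceil,\qquad\beta=24/b.
\]
By~\eqref{eq:small} we have $\lambda s\le\beta\le1$. Constants in $O(\cdot)$
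may depend on $L$ and $b$ only.

A \emph{move} is a randomized procedure that takes an independent set
$x\subseteq H$, and either continues with an independent subset of $H$ or
rejects with a label. Let $f$ be a signed measure. The move \emph{drains} $f$
if, when it is applied to $w_H$,
\begin{itemize}
\item the mass that continues is $w_H-f$, and
\item the mass rejected with each label $W$ is a multiple of $w_W$.
\end{itemize}
We say that $f$ has \emph{price} $K>0$ if we have a move that drains $f/K$. A
\emph{coin} for a number $y\in[0,1]$ is a procedure that shows heads with
probability $y$, using fresh randomness and without looking at $x$. Linearity
gives two rules.
\begin{description}
\item[Sum rule.] If $f_i$ has price $K_i$ and the numbers $c_i\ge0$ are known,
then $\sum_ic_if_i$ has price $K$ for every positive $K\ge\sum_ic_iK_i$. Run
the $i$th move with probability $c_iK_i/K$, and otherwise do nothing.
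\item[Coin rule.] If $f$ has price $K$ and we have a coin for $y$, then $yf$
has price $K$. Toss the coin, and run the move on heads.
\end{description}

For $W\subseteq H$ and a list $A$ of distinct vertices of $W$, let $W^a$ be the
set obtained from $W$ by removing $N[a]$ and the vertices that precede $a$ in
$A$. Define
\[
g(W,A)=w_{W\sm A}+\lambda\sum_{a\in A}w_{W^a}-w_W.
\]

\begin{lem}
\label{lem:basic}
For all such $W$ and $A$:
\begin{enumerate}
\item[(a)] $w_W$ has price $1$;
\item[(b)] $-g(W,A)$ has price $1$, and so does $g(W,A)$ if $\lambda|A|\le1$;
\item[(c)] $w_W-w_{W\sm A}$ has price $1+\lambda|A|$;
\item[(d)] if $\lambda|A|\le\beta$, then $w_{W\sm A}-(1-\beta)w_W$ has price
$16$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Reject with label $W$ if $x\subseteq W$.

(b) The map $x\mapsto x+a$ is a bijection from the independent subsets of $W^a$
to those independent subsets of $W$ whose first element in $A$ is $a$. It
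multiplies weights by $\lambda$. Together these maps carry
$\lambda\sum_aw_{W^a}$ to $w_W-w_{W\sm A}$. To drain $-g$, check whether
$x\subseteq W$ and $x$ meets $A$, and if so remove from $x$ its first element
in $A$. To drain $g$, pick each $a\in A$ with probability $\lambda$ (and none
with the remaining probability), and add $a$ to $x$ if $x\subseteq W^a$.

(c) Apply the sum rule to $w_W-w_{W\sm A}=-g(W,A)+\lambda\sum_aw_{W^a}$.

(d) We have
\[
w_{W\sm A}-(1-\beta)w_W
=g(W,A)+\lambda\sum_{a\in A}(w_W-w_{W^a})+(\beta-\lambda|A|)\,w_W.
\]
Since $\lambda|W\sm W^a|\le\beta+\lambda\Delta\le13$, part (c) gives each
$w_W-w_{W^a}$ the price $14$. The total is at most $1+14\beta+\beta\le16$.
\end{proof}

Next we replace $R_k/\lambda$ by a number that has a cheap coin. For a pair
$(U,u)$, let $i_j=\min\{js,d\}$, and split the indices of the children into the
blocks $I_j=\{i:i_{j-1}<i\le i_j\}$ for $j=1,\dots,b$. Some blocks may be
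empty. Define $r_0(U,u)=0$ and, for $k\ge1$,
\begin{equation}
\label{eq:r}
r_k(U,u)=\prod_{j=1}^bh_j,\qquad
h_j=1-\chi_k\lambda\sum_{i\in I_j}y_i,\qquad
y_i=r_{k-1}(U_{i-1},u_i),
\end{equation}
where $\chi_k=1$ for even $k$ and $\chi_k=1-\beta$ for odd $k$.

To toss a coin for $1-h_j$, pick each $i\in I_j$ with probability
$\chi_k\lambda$ and toss the coin for $y_i$. If no index is picked, show tails.
Complements and products then give coins for $h_j$ and $r_k$. A toss for $r_k$
thus makes at most $b$ tosses for $r_{k-1}$, however large the degree is. These
coins are simple Bernoulli factories (see~\cite{NP}). Sampling a few children
instead of visiting them all is also the basis of \cite{DT,LWYZ}. What we need
here is that the number of visits is bounded on every run.

\begin{lem}
\label{lem:approx}
For every pair and every $k$, we have $|r_k-R_k/\lambda|\le12^{k+1}\beta$.
\end{lem}

\begin{proof}
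Let $t_j=\lambda\sum_{i\in I_j}y_i\le\beta$. Then
\[
1-t_j\le\prod_{i\in I_j}\frac1{1+\lambda y_i}\le\frac1{1+t_j}\le1-(1-\beta)t_j.
\]
So $h_j$ is within $\beta t_j$ of this product. Hence $r_k$ is within
$\beta\sum_jt_j\le12\beta$ of $\prod_{i=1}^d(1+\lambda y_i)^{-1}$. The last
expression is $12$-Lipschitz in $(y_i)$ for the maximum norm. The largest error
$e_k$ at level $k$ therefore satisfies $e_0=0$ and $e_k\le12\beta+12e_{k-1}$.
\end{proof}

The choice of $\chi_k$ makes $r_k$ an upper bound on $Z(U_d)/Z(U_0)$ for odd
$k$ and a lower bound for even $k$. The key lemma turns these inequalities
between numbers into moves. For a pair with $U-u\subseteq H$, put
\[
f_k(U,u)=(-1)^{k+1}\bigl(r_k(U,u)\,w_{U_0}-w_{U_d}\bigr).
\]

\begin{lem}
\label{lem:drain}
Let $K_0=1$ and $K_k=b+24(K_{k-1}+16)$. Then $f_k(U,u)$ has price $K_k$. The
move for $f_L(H+v,v)$ and the coin for $r_L(H+v,v)$ take $O(D+1)$ operations on
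every run, and the move loses at most $(L+2)(D+1)$ vertices.
\end{lem}

\begin{proof}
We have $f_0=w_{U_d}$, which has price $1$. For $k\ge1$, telescoping gives
\begin{equation}
\label{eq:tele}
f_k(U,u)=\sum_{j=1}^b\Bigl(\prod_{l>j}h_l\Bigr)\,
(-1)^{k+1}\bigl(h_j\,w_{U_{i_{j-1}}}-w_{U_{i_j}}\bigr).
\end{equation}
Fix $j$, and let $W=U_{i_{j-1}}$ and $A=(u_i)_{i\in I_j}$. Then
$W\sm A=U_{i_j}$ and $W^{u_i}=U_{i-1}\sm N[u_i]$. The measure attached to the
$i$th child is
\[
f^{(i)}:=f_{k-1}(U_{i-1},u_i)=(-1)^k\bigl(y_i\,w_{U_i}-w_{W^{u_i}}\bigr).
\]
Substituting the definitions of $g$ and $h_j$, we find for even $k$ that
\begin{equation}
\label{eq:even}
w_{W\sm A}-h_jw_W
=g(W,A)+\lambda\sum_{i\in I_j}f^{(i)}
+\lambda\sum_{i\in I_j}y_i\bigl(w_W-w_{U_i}\bigr),
\end{equation}
and for odd $k$ that
\begin{equation}
\label{eq:odd}
h_jw_W-w_{W\sm A}
=-g(W,A)+\lambda\sum_{i\in I_j}f^{(i)}
+\lambda\sum_{i\in I_j}y_i\bigl(w_{U_i}-(1-\beta)w_W\bigr).
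\end{equation}
Here $W\sm U_i\subseteq A$ and $\lambda|A|\le\beta$. So Lemma~\ref{lem:basic},
the induction hypothesis and the two rules give either right side the price
$1+\beta(K_{k-1}+16)$. We have coins for the products in~\eqref{eq:tele}.
Summing over the $b$ blocks gives the price $K_k$.

Now unfold the move for $f_L(H+v,v)$. It follows a single descending chain of
pairs. At each pair it chooses one block and one term of \eqref{eq:even}
or~\eqref{eq:odd}, and tosses at most $b+1$ of the coins above, each of which
visits $O(1)$ pairs. It then stops, passes to a child, or ends with one move
from Lemma~\ref{lem:basic}.

For a pair at depth $\ell\le L$, each set $U_i$ omits at most $(\ell+1)(D+1)$
vertices of $H+v$. Parts (b)--(d) of Lemma~\ref{lem:basic} are used only when
$\ell<L$, and they remove at most two further neighborhoods. So every set that
occurs omits at most $(L+2)(D+1)$ vertices, and this bounds the loss.

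Store each such set $W$ as the list of omitted vertices, and store $H$ and $x$
as arrays. As $x\subseteq H$, we can test $x\subseteq W$ by scanning the list.
To find the neighbors of a vertex in $W$, mark the list in a scratch array,
scan the adjacency array, and erase the marks. Each of these tasks, and each
random choice, takes $O(D+1)$ operations, and there are $O(1)$ of them.
\end{proof}

We can now give the step. Write $r=r_L(H+v,v)$ and $K=K_L$, and assume that
$\lambda(K+2)\le1$. The coin for $r$ gives coins for $1-\lambda r$ and $r^2$.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Single-Move Step}\\[3pt]
{\bf Choose} at most one of three branches:\\
\tab with probability $\lambda$, {\bf toss} a coin for $1-\lambda r$;\\
\tab\tab on heads, if $x\cap N(v)=\emptyset$, {\bf add} $v$ to $x$\\
\tab with probability $\lambda K$, {\bf toss} a coin for $1-\lambda r$;\\
\tab\tab on heads, {\bf run} the move that drains $f_L(H+v,v)/K$\\
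\tab with probability $\lambda^2$, {\bf toss} a coin for $r^2$;\\
\tab\tab on heads, {\bf reject} with label $H$\\
{\bf Accept} unless a rejection has occurred\\
\hline
\end{tabular}
\end{center}

\begin{lem}
\label{lem:step}
The single-move step recycles. If $x$ has law $w_H/Z(H)$, it rejects with
probability at most $\lambda(6\theta^L+12^{L+1}\beta+\lambda)$.
\end{lem}

\begin{proof}
Apply the step to $w_H$. The mass rejected with a label $W$ is a multiple of
$w_W$ by construction. Let $S=H\sm N(v)$. Since $L$ is odd,
$f_L(H+v,v)=rw_H-w_S$. The accepted mass on sets that avoid $v$ is therefore
\[
w_H-\lambda(1-\lambda r)\,w_S-\lambda(1-\lambda r)(rw_H-w_S)-\lambda^2r^2w_H
=(1-\lambda r)\,w_H.
\]
The accepted mass on sets that contain $v$ is obtained from
$\lambda(1-\lambda r)w_S$ by adding $v$. The two parts together form
$(1-\lambda r)w_{H+v}$, so the step recycles.

With $R=R(H+v,v)$, the probability of rejection is
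\[
1-(1-\lambda r)(1+R)=\lambda r-R+\lambda rR\le|\lambda r-R_L|+|R_L-R|+\lambda^2.
\]
Lemmas~\ref{lem:decay} and~\ref{lem:approx} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $L$ as in~\eqref{eq:L}, choose first $b\ge24$ and then
$\Delta_0\ge\max\{b,12(K_L+2)\}$ so that
\[
16(L+2)\,12^{L+1}\beta\le1/6,\qquad 16(L+2)\cdot12/\Delta_0\le1/6.
\]
These choices depend only on $\delta$. Run the outer loop with the tree step if
$\Delta<\Delta_0$, and with the single-move step otherwise. In the second case
\eqref{eq:small} gives $\lambda(K+2)\le1$, as required.

Let $\xi$ be the number of vertices lost in a step, and condition on the
earlier labels. For the single-move step, Lemmas~\ref{lem:loop},
\ref{lem:drain} and~\ref{lem:step} give
\[
E\xi\le(L+2)(\Delta+1)\lambda\,(6\theta^L+12^{L+1}\beta+\lambda)\le1/2.
\]
For the tree step we showed $E\xi\le1/6$ after~\eqref{eq:L}.

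Number the vertices $v_1,\dots,v_n$ in their initial stack order. Let phase $i$
begin when $v_i$ is first popped and end when $H=\{v_1,\dots,v_i\}$. During
this phase $i-|H|$ starts at $1$, stays nonnegative, and changes by $\xi-1$ at
each step. By optional stopping, the phase has at most two steps on average. In
particular, the loop ends almost surely.

Throughout phase $i$ we have $H+v\subseteq\{v_1,\dots,v_i\}$, so we may take
$D=\deg(v_i)$. Every step of the phase, including the update of the stack, then
takes at most $C(1+\deg(v_i))$ operations, where $C$ depends only on $\delta$.
Pad it to this length. By Lemma~\ref{lem:loop}, the algorithm is exact and
interruptible. Sorting by degree takes linear time, and the expected cost of
the loop is at most $2C\sum_i(1+\deg(v_i))=2C(n+2m)$.
\end{proof}

The number $T$ of steps has mean at most $2n$, and it also has an exponential
tail. Put $B=(L+2)(\Delta+1)$. Since $0\le\xi\le B$ and the conditional mean of
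$\xi$ is at most $1/2$, convexity bounds the conditional mean of $e^{\xi/(2B)}$
by $e^{1/(3B)}$. If $T>t$, then the first $t$ steps lose more than $t-n$
vertices. Hence
\[
P(T>t)\le\exp\Bigl(-\frac{t-3n}{6B}\Bigr).
\]
As in~\cite{FH}, no random number is stored for later rereading.

\section{Applications}
\label{sec:app}

We first note what interruptibility gives a user with a fixed budget. We then
turn to graphs on which the maximum degree is a poor guide.

\paragraph{Sampling with a deadline}
Stop the algorithm of Theorem~\ref{thm:main} after $2C_\delta(n+m)$ operations.
It has finished with probability at least $1/2$, and given that it has, its
output has law $\pi$. By repeating this, we obtain for each
$\epsilon\in(0,1/2)$ an algorithm with \emph{worst-case} time
$O_\delta((n+m)\log(1/\epsilon))$. It reports failure with probability at most
$\epsilon$, and otherwise returns a sample with no bias at all.

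\paragraph{Graphs with few self-avoiding paths}
Lemma~\ref{lem:decay} involves only the growth rate of $\sigma_k(v)$, which is
known as the connective constant~\cite{SSSY}. We can exploit this by letting
each tree step choose its own depth. For $\alpha\ge1$, put
\[
M_v=\max_{k\ge0}\sigma_k(v)/\alpha^k\ \ge1.
\]

\begin{thm}
\label{thm:conn}
Let $\alpha>1$ and $0<\lambda<\Lambda(\alpha)$. There are constants $C$ and
$p$, depending only on $\alpha$ and $\lambda$, and an interruptible algorithm
that samples exactly from $\pi$ on every graph in expected time at most
$C\sum_vM_v^p$.
\end{thm}

\begin{proof}
We have $\alpha<\tau$. Define $\kappa>0$ by $e^{-4\kappa}=(\alpha/\tau)^{1/2}$.
Given $H$ and $v$, let $B_L$ be the largest value of $|(H+v)\sm(U\sm N[u])|$
over the descendants $(U,u)$ of $(H+v,v)$ at depth $L$, or $0$ if there are
none. Use the tree step with the least odd $L$ for which
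\begin{equation}
\label{eq:depth}
\bigl(R_L(H+v,v)-R_{L-1}(H+v,v)\bigr)\,B_L\le\tfrac12e^{-\kappa(L+1)}.
\end{equation}
This choice does not depend on $x$, so the step recycles. Since $R_{L-1}\le R$,
the first factor bounds the probability of rejection. The step calls each pair
of depth at most $L$ at most once. We may therefore pad it to a fixed multiple
of the sum of $1+\deg(u)$ over these pairs $(U,u)$.

For a number $\eta\in(0,\kappa]$, to be chosen below, put
\[
\mu_v=\max_uM_u\,e^{-\eta\operatorname{dist}(u,v)}.
\]
Then $M_v\le\mu_v$ and $\mu_u\le\mu_ve^{\eta\operatorname{dist}(u,v)}$. A vertex
$u$ within distance $L$ of $v$ has degree at most
$\alpha M_u\le\alpha\mu_ve^{\kappa L}$. So
$B_L\le(L+1)(1+\alpha\mu_ve^{\kappa L})$. By Lemma~\ref{lem:decay}, the first
factor in~\eqref{eq:depth} is $O(\mu_v^{1/2}e^{-4\kappa L})$. Hence the chosen
depth is $O(1+\ln\mu_v)$. There are at most $(L+1)\mu_v\alpha^L$ pairs of depth
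at most $L$. It follows that finding $L$ and running the padded step take at
most $C_0\mu_v^{p_0}$ operations. Here $C_0$ and $p_0\ge1$ depend on $\alpha$
and $\lambda$, but not on $\eta$.

Take $\eta=\kappa/p_0$ and $\psi_v=\mu_v^{p_0}$, and consider the potential
$\sum_{u\notin H}\psi_u$. A step at $v$ subtracts $\psi_v$ and adds $\psi_u$
for every lost vertex $u$. Such a vertex is within distance $L+1$ of $v$, so
$\psi_u\le e^{\kappa(L+1)}\psi_v$. By~\eqref{eq:depth}, the potential falls by
at least $\psi_v/2$ in conditional expectation. The potential is nonnegative,
so the loop ends almost surely, and its expected cost is at most
$2C_0\sum_v\psi_v$. Lemma~\ref{lem:loop} gives exactness and interruptibility.

Finally, choose $p_1\ge p_0$ with $\alpha e^{-\eta p_1}\le1/2$. At most
$M_u\alpha^k$ vertices lie at distance $k$ from $u$. Therefore
\[
\sum_v\psi_v\le\sum_v\sum_uM_u^{p_1}e^{-\eta p_1\operatorname{dist}(u,v)}
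\le2\sum_uM_u^{p_1+1}.\qedhere
\]
\end{proof}

\paragraph{Sparse random graphs}
For fixed $c$, the maximum degree $\Delta$ of $G(n,c/n)$ is of order
$\log n/\log\log n$. So $\lambda_c(\Delta)\to0$, and the hard core results of
\cite{DT,LWYZ} cover no fixed fugacity. Efthymiou and Feng~\cite{EF} showed
that the Glauber dynamics mixes in time $n^{1+O(1/\log\log n)}$ for
$\lambda<\Lambda(c)$. Schiller~\cite{Sch} proved rapid mixing up to fugacities
of order $1/\sqrt c$. We know of no earlier sampler, exact or approximate, that
takes linear time throughout the range of the next theorem.

\begin{thm}
\label{thm:gnp}
Let $c>1$ and $0<\lambda<c^c/(c-1)^{c+1}$. There are a constant $C$ and an
interruptible exact sampler such that, with probability tending to $1$ over
$G\sim G(n,c/n)$, its expected time on $G$ is at most $Cn$.
\end{thm}

\begin{proof}
Choose $\alpha$ with $c<\alpha<\tau$ and apply Theorem~\ref{thm:conn}, taking
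$p$ to be an integer. We must show that $\sum_vM_v^p=O(n)$ with probability
tending to $1$.

Since $E\sigma_k(v)\le c^k$, Markov's inequality and a union bound give a
number $k_n=O(\log n)$ such that, with probability tending to $1$, we have
$\sigma_k(v)\le\alpha^k$ for all $v$ and all $k>k_n$. On this event
\[
\frac1n\sum_vM_v^p\le\sum_{k=0}^{k_n}Y_k,\qquad\text{where}\quad
Y_k=\frac1{n\alpha^{pk}}\sum_v\sigma_k(v)^p.
\]

We bound $E\sigma_k(v)^p$ for $k\le k_n$. Put $z=pk+1$. The union of $p$ paths
with $k$ edges from $v$ is a connected graph $F$, rooted at $v$, with $f\le pk$
edges. Suppose that its cycle space has dimension $j$, so that it has $f-j$
vertices other than the root.

A spanning tree of $F$ has at most $p+2j$ leaves other than the root. It can
thus be built by attaching $p+2j$ paths, possibly empty, each specified by a
starting point and a length. After adding the other $j$ edges, we see that
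there are at most $z^{2p+6j}$ possibilities for $F$ up to isomorphism. The
expected number of copies of each, rooted at $v$, is at most
$n^{f-j}(c/n)^f\le c^{pk}n^{-j}$. Two paths in $F$ with the same ends differ by
an element of the cycle space, so $F$ contains at most $z2^j$ paths from the
root. Hence, for large $n$ and all $k\le k_n$,
\begin{equation}
\label{eq:mom}
E\sigma_k(v)^p\le c^{pk}z^{3p}\sum_{j\ge0}\Bigl(\frac{2^pz^6}n\Bigr)^j
\le2(pk+1)^{3p}c^{pk}.
\end{equation}
So $EY_k\le\epsilon_k:=2(pk+1)^{3p}(c/\alpha)^{pk}$, and
$\sum_k\epsilon_k<\infty$.

The graph $G(n,c/n)$ converges locally in probability~\cite[Chapter~2]{vdH}.
That is, for fixed $k$, the average over $v$ of any bounded function of the
ball of radius $k$ about $v$ converges in probability to a constant. The
bound~\eqref{eq:mom} with $2p$ in place of $p$ gives uniform integrability. So
each $Y_k$ converges in probability to a constant, which is at most
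$\epsilon_k$. Also, for any $k_0$, the probability that
$\sum_{k_0<k\le k_n}Y_k>1$ is at most $\sum_{k>k_0}\epsilon_k$. Letting first
$n$ and then $k_0$ tend to infinity, we conclude that
$\sum_{k\le k_n}Y_k\le2+\sum_k\epsilon_k$ with probability tending to $1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Fill and Huber hoped that better rejection steps would let RR match the range
of fugacities covered by Markov chains. Theorem~\ref{thm:main} achieves this
for every fixed relative distance from the uniqueness threshold, with no
restriction on the degree. Together with Theorem~\ref{thm:lower}, it shows that
interruptible sampling in this range has complexity $\Theta_\delta(n+m)$. In
view of~\cite{LWYZ}, interruptibility therefore has a real cost on graphs of
large average degree.

We have not tried to make the constants practical. The proof takes
$L=O(\delta^{-1}\log(2/\delta))$ and gives $C_\delta=\exp(O(L^2))$. It says
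nothing about $\lambda=\lambda_c(\Delta)$, and we do not know whether
$C_\delta$ can be made polynomial in $1/\delta$. The sum and coin rules do not
depend on the model, so it is natural to look for analogues of \eqref{eq:even}
and~\eqref{eq:odd} for the Ising model and for colorings on graphs of large
degree.

\begin{thebibliography}{99}
\small

\bibitem{AJ} K. Anand and M. Jerrum. Perfect sampling in infinite spin systems
via strong spatial mixing. \emph{SIAM J. Comput.} 51 (2022).

\bibitem{CFYZ} X. Chen, W. Feng, Y. Yin and X. Zhang. Optimal mixing for
two-state anti-ferromagnetic spin systems. \emph{FOCS} 2022.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for
proving mixing bounds for Markov chains. \emph{FOCS} 2022.

\bibitem{DT} E. Davies and B. Tan. Perfect marginal sampling throughout strict
tree uniqueness. arXiv:2612.19537, 2026.

\bibitem{EF} C. Efthymiou and W. Feng. On the mixing time of Glauber dynamics
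for the hard-core and related models on $G(n,d/n)$. \emph{ICALP} 2023.

\bibitem{FGY} W. Feng, H. Guo and Y. Yin. Perfect sampling from spatial mixing.
\emph{Random Structures Algorithms} 61 (2022).

\bibitem{FVY} W. Feng, N. K. Vishnoi and Y. Yin. Dynamic sampling from
graphical models. \emph{STOC} 2019.

\bibitem{FY} W. Feng and Y. Yin. On local distributed sampling and counting.
\emph{PODC} 2018.

\bibitem{Fill} J. A. Fill. An interruptible algorithm for perfect sampling via
Markov chains. \emph{Ann. Appl. Probab.} 8 (1998).

\bibitem{FH} J. A. Fill and M. Huber. The randomness recycler: a new technique
for perfect sampling. \emph{FOCS} 2000. arXiv:math/0009242.

\bibitem{GJL} H. Guo, M. Jerrum and J. Liu. Uniform sampling through the
Lov\'asz local lemma. \emph{J. ACM} 66 (2019).

\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks},
Volume 2. Cambridge University Press, 2024.

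\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani. Random generation of
combinatorial structures from a uniform distribution. \emph{Theoret. Comput.
Sci.} 43 (1986).

\bibitem{LWYZ} H. Liu, C. Wang, Y. Yin and C. Zhou. Exact local sampling from
coupling independence. arXiv:2612.31093, 2026.

\bibitem{NP} \c S. Nacu and Y. Peres. Fast simulation of new coins from old.
\emph{Ann. Appl. Probab.} 15 (2005).

\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov
chains and applications to statistical mechanics. \emph{Random Structures
Algorithms} 9 (1996).

\bibitem{Sch} L. Schiller. Glauber dynamics for antiferromagnetic spin systems
on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond
uniqueness for Potts and hard-core. arXiv:2611.12444, 2026.

\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v Stefankovi\v c and Y. Yin.
Spatial mixing and the connective constant: optimal bounds. \emph{Probab.
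Theory Related Fields} 168 (2017).

\bibitem{Sly} A. Sly. Computational transition at the uniqueness threshold.
\emph{FOCS} 2010.

\bibitem{SS} A. Sly and N. Sun. Counting in two-spin models on $d$-regular
graphs. \emph{Ann. Probab.} 42 (2014).

\bibitem{Weitz} D. Weitz. Counting independent sets up to the tree threshold.
\emph{STOC} 2006.

\end{thebibliography}

\end{document}
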